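\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Op}{\mathcal O_P}
\newcommand{\loo}{\mathrm{loo}}
\newcommand{\sign}{\operatorname{sign}}

\title{Convexity in place of entropy: confidence regions for high-dimensional quantile regression without sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De-sparsified estimators based on a non-differentiable loss are usually analysed with entropy bounds, which confine the sparsity to order $n^{1/3}$. We show that for the quantile loss this restriction comes from the method of proof. The main tool is an exact combinatorial identity, valid for any convex loss that attains its minimum and any fixed convex penalty. It assumes only that out-of-sample ties do not occur and that the minimizer is unique or has least norm. For i.i.d.\ data it implies that the leave-one-out residual signs obey the exponential inequality of a single fixed function, up to a factor $2\sqrt n$ in front. No dimension, entropy or stability term appears.

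We apply this to sub-Gaussian designs with well-conditioned second moments. If the errors are independent of the design, with an unknown Lipschitz density that is positive at the quantile, the de-sparsified quantile Lasso computed from one sample is asymptotically normal when the coefficient vector and the relevant column of the precision matrix have sparsity $o(\sqrt n/\log(p\vee n))$. This is the order required for least squares. For unpenalized quantile regression with a Lipschitz conditional density and a well-conditioned Hessian, linear contrasts are asymptotically normal when $p^2\log n=o(n)$. An example shows that the power of $p$ is sharp.

\vskip 0.3cm
\noindent Keywords: Sparsity; Lasso; Quantile regression; Leave-one-out; Symmetrization; Bahadur representation
\end{abstract}

\section{Introduction}

Non-differentiable losses are used in high-dimensional regression for their robustness, and because they target quantiles and classification boundaries. This paper asks whether using them makes it harder to obtain a confidence interval for a coefficient.

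Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$, where $X_i\in\R^p$. Let $\rho_\beta$ be a convex loss with subgradient $\psi_\beta$, and let the minimizer $\beta_0$ of the expected loss have at most $s$ non-zero entries. The de-sparsified Lasso of \citet{ZZ}, \citet{vdG14} and \citet{JM14} corrects the $\ell_1$-penalized estimator $\hat\beta$ by one Newton step. For smooth losses it is asymptotically normal when $s\log p=o(\sqrt n)$, under conditions on the design and the inverse Hessian. Already in the Gaussian linear model with unknown design, no method attains length $n^{-1/2}$ beyond this order \citep{CG,JM18}.

\citet{JvdG} extended the construction to non-differentiable losses. They ask for smoothness of the expected loss only, and they control the term
\begin{equation}\label{ep}
(\Pn-P)\,v^T(\psi_{\hat\beta}-\psi_{\beta_0}),
\end{equation}
where $v$ is a column of the inverse Hessian, by the entropy of a class indexed by sparse vectors. For the least absolute deviations (LAD) estimator they need $s^5(\log p)^3(\log n)^4=o(n)$ and a known error density at zero. In their conclusions they attribute part of the stronger sparsity assumptions to non-differentiability.

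Other analyses of the quantile score on a single sample include \citet{BCK15,BCK19}, \citet{ZKL}, \citet{BK} and \citet{GW}. The uniform bound on \eqref{ep} has order $(s\log p/n)^{3/4}$, with the exponent of \citet{Kiefer}. Accordingly, \citet{BCK19} assume $s^3\log^3(pn)=o(n)$, and \citet{BK} need $s^3\log^5(p\vee n)=o(n)$. The same gap occurs without a penalty. Up to logarithms, the classical conditions for asymptotic normality are $p^2=o(n)$ for smooth scores and $p^3=o(n)$ for scores with a jump \citep{Welsh,HS}.

One can avoid the difficulty by changing the procedure. Cross-fitting removes the dependence in \eqref{ep} by construction \citep{DML}, and smoothing removes the jump \citep{YWZ,Liang}. One can also assume leave-one-out stability \citep{CSA}, but such a condition is demanding for a discontinuous score.

\subsection{Contributions}

We do not bound \eqref{ep} uniformly in $\beta$. We use instead that $\hat\beta$ solves a convex problem.

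Split any data set into a training part and a test part by fair coins. Record the leave-one-out residual sign of each training point, and the reversed residual sign of each test point. Theorem \ref{thm:id} states that \emph{these signs are again independent fair coins}. This holds in every dimension and for every fixed convex penalty, provided there are no out-of-sample ties and the minimizer is unique or has least norm. A weighted difference between training and test signs is therefore one Rademacher sum, with no supremum over a class. The consequences are as follows.

\begin{enumerate}
\item The leave-one-out version of \eqref{ep} is $o_P(n^{-1/2})$ once the fitted signs are consistent at a logarithmic rate and the weights have a bounded fourth moment (Theorem \ref{thm:equi}). This applies to two-valued scores, such as those of the quantile and hinge losses. It differs from \eqref{ep} only through the observations fitted exactly.
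\item Take a well-conditioned sub-Gaussian design and errors independent of it, with a Lipschitz density that is positive at the quantile. The de-sparsified LAD estimator of \citet{JvdG} is asymptotically normal when $\beta_0$ and the precision column have sparsity $o(\sqrt n/\log(p\vee n))$. If the model has an intercept, the density can be estimated from the same sample (Theorems \ref{thm:main} and \ref{thm:qr}).
\item For sub-Gaussian designs and a smooth expected loss with a well-conditioned Hessian, contrasts of the unpenalized quantile regression estimator are asymptotically normal when $p^2\log n=o(n)$. The conclusion can fail when $p$ is of order $\sqrt n$ (Theorem \ref{thm:low}).
\end{enumerate}

Several ingredients have precedents. \citet{GCCb} observed that leave-one-out coverage in quantile regression can be read from the signs of the dual variables. \citet{GCCa} use the dual and exchangeability to control weighted coverage in expectation. The property in Lemma \ref{lem:uso}(b) characterizes unique sink orientations of the cube \citep{SW01}, which are known to arise from complementarity problems and convex programs \citep{SW78,GS}. For one-sided problems, where inactive observations can be deleted without changing the solution, dimension-free results are available from compression \citep{Campi} and from Poisson hulls \citep{LM}; see also \citet{Privault}. In quantile regression every observation is active. To our knowledge, Theorem \ref{thm:id} and its use for \eqref{ep} are new. The passage from vanishing product moments to exponential bounds goes back to \citet{Azuma}.

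\subsection{Organization of the paper}

Section \ref{sec:glm} treats $\ell_1$-penalized estimators for losses with one kink. Section \ref{sec:gen} gives the identity and the inequalities for general convex problems. Section \ref{sec:ex} contains examples and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Notation}

We write $\Pn g=n^{-1}\sum_i g(Z_i)$ and $Pg=\int g\,dP$. If $g$ depends on the data, the data are held fixed in $Pg$. The $j$-th column of a matrix $\Theta$ is $\Theta_j$, and $\|\beta\|_0$ is the number of non-zero entries of $\beta$. We take $s\ge1$ and put
$$L:=\log(p\vee n),\qquad r:=\sqrt{sL/n}.$$
The law $P$, the loss, the penalty, $p$ and $s$ may depend on $n$, whereas $K\ge1$ is fixed. Limits hold along every sequence satisfying the stated conditions, and hence uniformly over the corresponding models.

\section{High-dimensional generalized linear models}\label{sec:glm}

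We consider $\rho_\beta(z)=\rho(x^T\beta,y)$, where
\begin{equation}\label{loss}
\rho(u,y)=a_+(y)\,(u-\kappa(y))_++a_-(y)\,(\kappa(y)-u)_+,\qquad a_\pm\ge0,\quad a_++a_-\le1 .
\end{equation}
The quantile loss at level $\tau$ has $\kappa(y)=y$, $a_+=1-\tau$ and $a_-=\tau$. The hinge loss has $\kappa(y)=y\in\{-1,1\}$, $a_+=1_{y=-1}$ and $a_-=1_{y=1}$. Put $w(y,1):=a_+(y)$, $w(y,-1):=-a_-(y)$ and
$$\psi_\beta(z):=w\bigl(y,\sign(x^T\beta-\kappa(y))\bigr)\,x .$$
At the kink, $w(y,0)$ may be any number in $[-a_-(y),a_+(y)]$. The initial estimator is
\begin{equation}\label{lasso}
\hat\beta:=\arg\min_{\beta\in\R^p}\ \sum_{i=1}^n\rho(X_i^T\beta,Y_i)+n\lambda\|\beta\|_1 .
\end{equation}
If there are several minimizers, we always take the one of least Euclidean norm.

\subsection{Methodology: de-sparsifying with leave-one-out signs}

Let $\Sigma$ be the Hessian of the expected loss at $\beta_0$, let $\Theta:=\Sigma^{-1}$, and let $\hat\Theta_j$ estimate $\Theta_j$. The usual de-sparsified estimator is
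$$\hat b_j:=\hat\beta_j-\hat\Theta_j^T\,\Pn\psi_{\hat\beta}.$$
Let $\hat\beta^{(-i)}$ solve \eqref{lasso} with the $i$-th summand deleted and the penalty unchanged. We also consider
$$\hat b_j^{\loo}:=\hat\beta_j-\hat\Theta_j^T\,\Psi^{\loo},\qquad \Psi^{\loo}:=\frac1n\sum_{i=1}^n\psi_{\hat\beta^{(-i)}}(Z_i).$$
This does not require $n$ fits. By Lemma \ref{lem:uso}(a), the summands of $\Psi^{\loo}$ and $\Pn\psi_{\hat\beta}$ agree outside
$$E:=\{i:X_i^T\hat\beta=\kappa(Y_i)\}.$$
On $E$, the leave-one-out sign is the sign of the dual variable whenever the latter is non-zero.

For $\Psi$ equal to either score, we use the decomposition of \citet{JvdG}:
\begin{equation}\label{deco}
\hat\beta_j-\beta^0_j-\Theta_j^T\Psi=-\Theta_j^T\Pn\psi_{\beta_0}
-\underbrace{\Theta_j^T\bigl(\Psi-P\psi_{\hat\beta}-\Pn\psi_{\beta_0}\bigr)}_{\text{empirical process part}}
-\underbrace{\Theta_j^T\bigl(P\psi_{\hat\beta}-\Sigma(\hat\beta-\beta_0)\bigr)}_{\text{smoothness part}} .
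\end{equation}

\subsection{Main theoretical results}

\subsubsection{Model assumptions}

\begin{itemize}
\item[(A1)] (Design) The observations are i.i.d., and $\E\exp\{(v^TX)^2/K^2\}\le2$ for every unit vector $v$.
\item[(A2)] (Expected loss) $P\psi_{\beta_0}=0$ and $\|\beta_0\|_0\le s$. The eigenvalues of $\Sigma$ lie in $[1/K,K]$. For a fixed $\nu\in[1,2]$ and all $\|\delta\|_2\le1/K$,
$$\|P\psi_{\beta_0+\delta}-\Sigma\delta\|_2\le K\|\delta\|_2^{1+\nu}.$$
\item[(A3)] (Mass near the kink) $P(X^T\beta=\kappa(Y))=0$ for every $\beta$, and $P(|X^T\beta_0-\kappa(Y)|\le t)\le Kt$ for all $t>0$.
\end{itemize}

The model may be heteroscedastic or misspecified. \citet{JvdG} assume bounded entries and a fourth moment in place of (A1). Neither design condition implies the other. We take
\begin{equation}\label{lambda}
\lambda=A\sqrt{L/n},
\end{equation}
where $A$ is any fixed number larger than a constant depending only on $K$.

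\subsubsection{Main results}

\begin{theorem}\label{thm:ep}
Assume \eqref{loss}, (A1)--(A3), \eqref{lambda} and $sL=o(n)$. For every non-random $v$ with $\|v\|_2=\mathcal O(1)$,
\begin{align}
v^T\bigl(\Psi^{\loo}-P\psi_{\hat\beta}-\Pn\psi_{\beta_0}\bigr)&=\Op\bigl(r^{1/2}(\log n)^{5/4}/\sqrt n\bigr),\label{ep1}\\
v^T\bigl(\Pn\psi_{\hat\beta}-\Psi^{\loo}\bigr)&=\Op\bigl(s\sqrt{\log n}/n\bigr).\label{ep2}
\end{align}
\end{theorem}

The entropy bound has order $r^{3/2}=r^{1/2}\sqrt{sL/n}$. In \eqref{ep1} the factor $\sqrt{sL}$ is replaced by a power of $\log n$. The right-hand side is $o_P(n^{-1/2})$ as soon as $sL=o(n/\log^5n)$.

\begin{theorem}\label{thm:main}
Assume \eqref{loss}, (A1)--(A3), \eqref{lambda} and $\sigma_j^2:=P(\Theta_j^T\psi_{\beta_0})^2\ge1/K$. The estimator $\hat\Theta_j$ may use the same data as $\hat\beta$.
\begin{itemize}
\item[(i)] If $sL=o(\sqrt n)$ and $\lambda\|\hat\Theta_j-\Theta_j\|_1=o_P(n^{-1/2})$, then
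$$\sqrt n\,(\hat b_j-\beta_j^0)/\sigma_j\rightsquigarrow\mathcal N(0,1).$$
\item[(ii)] If $sL=o(n^{\nu/(1+\nu)})$ and $\lambda\|\hat\Theta_j-\Theta_j\|_1+r\|\hat\Theta_j-\Theta_j\|_2=o_P(n^{-1/2})$, then the same holds for $\hat b_j^{\loo}$.
\end{itemize}
\end{theorem}

In part (i), the condition on $\hat\Theta_j$ follows from the rate $\|\hat\Theta_j-\Theta_j\|_1=\Op(s\lambda)$ assumed by \citet[Theorem 2.2]{JvdG}.

\subsubsection{Sparsity of the Lasso}

The bound \eqref{ep2} needs a count of the exact fits. For the quantile loss, results of the following type are due to \citet{BC}. We give a short proof based on Section \ref{sec:gen}.

\begin{lemma}\label{lem:rates}
Under the conditions of Theorem \ref{thm:ep},
$$\|\hat\beta-\beta_0\|_2=\Op(r),\qquad\|\hat\beta-\beta_0\|_1=\Op(s\lambda),\qquad|E|\le\|\hat\beta\|_0=\Op(s),$$
where the inequality holds almost surely.
\end{lemma}

\section{General convex problems}\label{sec:gen}

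Now let $\beta$ range over an arbitrary real vector space $\mathcal B$, and let $f_\beta(x)$ be linear in $\beta$. For points $z_1,\dots,z_N$ and $B\subset\{1,\dots,N\}$, let $\beta_B$ minimize
$$M_B(\beta):=J(\beta)+\sum_{i\in B}\rho(f_\beta(x_i),y_i).$$

\begin{itemize}
\item[(D1)] Each $\rho(\cdot,y)$ is finite and convex, and is minimal at a point $\kappa(y)$. The penalty $J:\mathcal B\to[0,\infty]$ is convex, is not identically infinite, and does not depend on the data.
\item[(D2)] A minimizer exists for every finite sample, including the empty one. Either it is always unique, or else $\mathcal B$ is a Hilbert space, $J$ is lower semicontinuous, each $\beta\mapsto f_\beta(x)$ is continuous, and $\beta_B$ is the minimizer of least norm.
\end{itemize}

Define the side of an observation by $\zeta(\beta,z):=\sign(f_\beta(x)-\kappa(y))$, and put
$$\zeta_i(B):=\zeta(\beta_{B\setminus\{i\}},z_i),\qquad \xi_i(B):=\begin{cases}1,&i\in B,\\-1,&i\notin B.\end{cases}$$
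Thus $\zeta_i(B)$ is a leave-one-out sign for $i\in B$ and a test sign for $i\notin B$. We say that there are \emph{no ties} if $\zeta_i(B)\ne0$ for all $i$ and $B$. Exact fits within the training set are allowed. We call the subgradients $w_i$, $i\in B$, that appear in the optimality conditions for $\beta_B$ the dual variables (see Lemma \ref{lem:kkt}).

\begin{lemma}\label{lem:uso}
Assume (D1), (D2) and that there are no ties.
\begin{itemize}
\item[(a)] For $i\in B$ we have $\zeta(\beta_B,z_i)\in\{0,\zeta_i(B)\}$ and $\sign(w_i)\in\{0,\zeta_i(B)\}$.
\item[(b)] If $B\ne B'$, then $\zeta_i(B)=\zeta_i(B')$ for some $i$ in the symmetric difference $B\triangle B'$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:id}
Assume (D1), (D2) and that there are no ties. Let $B$ be uniformly distributed over all subsets of $\{1,\dots,N\}$. For every $T\subset\{1,\dots,N\}$, the $N$ variables
$$\xi_i\zeta_i\quad(i\in T),\qquad\xi_i\quad(i\notin T)$$
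are independent and uniform on $\{-1,1\}$. Moreover, for all functions $u_i:\{-1,1\}\to\R$,
\begin{equation}\label{identity}
\E\prod_{i=1}^N\frac{\exp\{\xi_iu_i(\zeta_i)\}}{\cosh u_i(\zeta_i)}=1 .
\end{equation}
\end{theorem}

\begin{example}
Consider the least-norm median of two points $0<y_1<y_2$. For $B=\emptyset,\{1\},\{2\},\{1,2\}$ the fits are $0,y_1,y_2,y_1$. The vectors $(\xi_1\zeta_1,\xi_2\zeta_2)$ are $(+,+)$, $(-,+)$, $(-,-)$ and $(+,-)$, so each pattern occurs once.
\end{example}

We return to random data, with $\hat\beta:=\beta_{\{1,\dots,n\}}$ and $\hat\beta^{(-i)}:=\beta_{\{1,\dots,n\}\setminus\{i\}}$.

\begin{itemize}
\item[(D3)] The observations are i.i.d., and $P(f_\beta(X)=\kappa(Y))=0$ for every $\beta$. The fitted value at $x$ is jointly measurable in $x$ and the sample.
\end{itemize}

For a function $u(z,\zeta)$ of an observation and a sign, write
$$\Pn^{\loo}u:=\frac1n\sum_{i=1}^nu\bigl(Z_i,\zeta(\hat\beta^{(-i)},Z_i)\bigr),\qquad \hat Pu:=\int u\bigl(z,\zeta(\hat\beta,z)\bigr)\,dP(z).$$

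\begin{theorem}\label{thm:exp}
Assume (D1)--(D3), and let $u$ be non-random with $u(\cdot,\pm1)\in L_2(P)$. Put $U:=\Pn^{\loo}u-\hat Pu$ and $W^2:=\Pn^{\loo}u^2+\hat Pu^2$. For all $t\in\R$,
\begin{equation}\label{mgf}
\E\exp\{ntU-nt^2W^2/2\}\le2\sqrt n .
\end{equation}
Consequently, for all $\sigma,\ell>0$,
\begin{equation}\label{tail}
\mathbb P\bigl(|U|>\sigma\sqrt{2\ell/n},\ W^2\le\sigma^2\bigr)\le4\sqrt n\,e^{-\ell}.
\end{equation}
\end{theorem}

The next theorem takes the place of a maximal inequality.

\begin{theorem}\label{thm:equi}
Assume (D1)--(D3). Let $\zeta_0(z)\in\{-1,1\}$ be non-random, and suppose that
$$P\bigl(\zeta(\hat\beta,Z)\ne\zeta_0(Z)\bigr)=\Op(\pi_n),\qquad\pi_n\ge(\log n)/n .$$
Let $\varphi_1,\dots,\varphi_m$ be non-random functions with $|\varphi_k(z,\pm1)|\le\Phi(z)$, and let $q>2$. Both $m$ and $q$ may depend on $n$. Then
$$\max_{k\le m}\Bigl|(\Pn^{\loo}-\hat P)\varphi_k-(\Pn-P)\varphi_k(\cdot,\zeta_0(\cdot))\Bigr|
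=\Op\Bigl(\|\Phi\|_{L_q(P)}\,\pi_n^{1/2-1/q}\sqrt{\log(mn)/n}\Bigr).$$
\end{theorem}

For one function with a bounded fourth moment, the bound is $o_P(n^{-1/2})$ when $\pi_n\log^2n\to0$.

\subsection{Discussion of the conditions}

\emph{The penalty.} The group Lasso, the nuclear norm, reproducing kernel norms and closed convex constraints are all allowed. A tuning parameter chosen from a non-random grid can be handled by a union bound in \eqref{tail}. Penalties with continuously varying data-dependent weights are not covered.

\emph{The loss.} The results hold for every loss in (D1), but they concern only the side of $\kappa(y)$ on which the fit lies. For \eqref{loss}, this determines the score. For a Lipschitz score such as Huber's, the contraction inequality already bounds \eqref{ep} by $\Op(s\lambda^2)$ under (A1) and the usual $\ell_1$-rate. Scores with further jumps, as in composite quantile regression, are not covered.

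\emph{The factor $2\sqrt n$.} It is the cost of fixing the sample size. If the sample size is Poisson with mean $n$, then \eqref{mgf} holds with $1$ on the right-hand side. We do not know whether the factor can be removed for fixed $n$.

\section{Examples}\label{sec:ex}

For the hinge loss, (A2) and (A3) are smoothness conditions on the law of the covariates, and (A3) excludes an intercept. We concentrate on the quantile loss at a fixed level $\tau\in(0,1)$, where simple sufficient conditions are available.

\begin{lemma}\label{lem:verify}
Consider the quantile loss under (A1), with $P\psi_{\beta_0}=0$ and $\|\beta_0\|_0\le s$. Suppose that $Y-X^T\beta_0$ has a $K$-Lipschitz conditional density $f(\cdot|X)$, and that $\Sigma=\E f(0|X)XX^T$ has eigenvalues at least $1/K$. Then (A2) with $\nu=1$ and (A3) hold, with a constant depending only on $K$. If in addition $f'(\cdot|X)$ is $K$-Lipschitz and $f'(0|X)=0$, then (A2) holds with $\nu=2$.
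\end{lemma}

\subsection{Quantile loss with an unknown error density}

\begin{itemize}
\item[(Q)] $Y=X^T\beta_0+\epsilon$ with $\|\beta_0\|_0\le s$. The design satisfies (A1), its first coordinate equals one, and the eigenvalues of $\E XX^T$ are at least $1/K$. The error is independent of $X$, with $\tau$-quantile zero and a $K$-Lipschitz density $f$ such that $f(0)\ge1/K$.
\end{itemize}

Put $\Omega:=(\E XX^T)^{-1}$ and $s_j:=\|\Omega_j\|_0$, so that $\Theta_j=\Omega_j/f(0)$. We estimate $\Omega_j$ by the nodewise Lasso of \citet{vdG14}. With $\mathbf X$ the design matrix, let
$$\hat\gamma\in\arg\min_\gamma\|\mathbf X_j-\mathbf X_{-j}\gamma\|_2^2/n+2\lambda\|\gamma\|_1,\qquad \hat t^2:=\|\mathbf X_j-\mathbf X_{-j}\hat\gamma\|_2^2/n+\lambda\|\hat\gamma\|_1 .$$
The vector $\hat\Omega_j$ has $j$-th entry $1/\hat t^2$ and remaining entries $-\hat\gamma/\hat t^2$.

To estimate $1/f(0)$, let $\hat\beta^\pm$ solve \eqref{lasso} at the levels $\tau\pm h$, where $h:=n^{-1/4}$. We use a variant of Siddiqui's difference quotient \citep[see][]{Koenker}:
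$$\hat\varsigma:=\frac{(\Pn X)^T(\hat\beta^+-\hat\beta^-)}{\hat F_+-\hat F_-},\qquad\hat F_\pm:=\frac1n\sum_{i=1}^n1\{Y_i<X_i^T\hat\beta^\pm\}.$$
Every quantity is computed from the full sample.

\begin{theorem}\label{thm:qr}
Assume (Q), \eqref{lambda} and $s_jL=o(\sqrt n)$.
\begin{itemize}
\item[(i)] If $sL=o(\sqrt n)$, then $\hat b_j=\hat\beta_j-\hat\varsigma\,\hat\Omega_j^T\Pn\psi_{\hat\beta}$ satisfies
$$\frac{\sqrt n\,(\hat b_j-\beta^0_j)}{\hat\varsigma\,\{\tau(1-\tau)\hat\Omega_{jj}\}^{1/2}}\rightsquigarrow\mathcal N(0,1).$$
The same holds with $1/f(0)$ in place of $\hat\varsigma$, and then no intercept is needed.
\item[(ii)] Suppose also that $f'$ is $K$-Lipschitz, that $f'(0)=0$ and that $f(0)$ is known. If $sL=o(n^{2/3})$ and $s\,s_jL^2=o(n)$, then the limit holds for $\hat b_j^{\loo}$, with $1/f(0)$ in place of $\hat\varsigma$.
\end{itemize}
\end{theorem}

For $\tau=1/2$, known $f(0)$ and $w(y,0)=0$, the estimator in (i) is the de-sparsified LAD estimator of \citet[Theorem 5.1]{JvdG}. Model (Q) contains Gaussian designs with Gaussian errors. There, if $s\asymp s_j$ is at most a small multiple of $\min(p^a,n/\log p)$ for some $a<1/2$, every uniformly valid interval has worst-case expected length at least of order $n^{-1/2}+s\log p/n$ \citep{CG,JM18}. So for $p\ge n$ in this range, the joint sparsity condition in (i) has the optimal order. Part (ii) exceeds it for $s$ at the cost of a sparser $\Omega_j$.

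\subsection{Unpenalized estimators in growing dimension}

\begin{theorem}\label{thm:low}
Let $\lambda=0$ in \eqref{lasso}.
\begin{itemize}
\item[(i)] Assume \eqref{loss} and (A1)--(A3) with $s=p=o(n)$. For a non-random unit vector $c$, put $v:=\Theta c$. Then
$$c^T(\hat\beta-\beta_0)=-v^T\Pn\psi_{\beta_0}+\Op\Bigl(\frac{p^{1/4}(\log n)^{5/4}}{n^{3/4}}+\frac pn\bigl(1+\max_i|v^TX_i|\bigr)\Bigr).$$
Suppose that $\sigma^2:=P(v^T\psi_{\beta_0})^2\ge1/K$. Then $\sqrt n\,c^T(\hat\beta-\beta_0)/\sigma\rightsquigarrow\mathcal N(0,1)$ if $p^2\log n=o(n)$. If $|v^TX|\le K$ almost surely, then $p^2=o(n)$ suffices.
\item[(ii)] Assume (Q) with $s=p\le n^a$ for a fixed $a<1$, and let the last $p-1$ covariates be independent standard normal. Let $f$ be fixed, with $f'$ Lipschitz and $\tau(1-\tau)f'(0)>2f(0)^2$. Then the intercept satisfies
$$\sqrt n\,(\hat\beta_1-\beta_1^0)\rightsquigarrow\mathcal N\bigl(0,\tau(1-\tau)/f(0)^2\bigr)$$
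if and only if $p^2=o(n)$.
\end{itemize}
\end{theorem}

Part (i) brings the condition for quantile regression down to the order that \citet{HS} obtained for smooth scores. In (ii), the failure is caused by a bias of order $p/n$. \citet{Bai} found a bias of this order in the proportional regime.

\subsection{Coverage of a fitted quantile}

The last example needs no condition on the design beyond (D3).

\begin{theorem}\label{thm:cov}
Consider the quantile loss under (D1)--(D3). Fix a function $g(x)$ with $|g|\le1$ and $\alpha\in(0,1)$, and put $\varepsilon_n:=2\sqrt{\log(4\sqrt n/\alpha)/n}$ and
$$\Delta:=P\bigl[g(X)\bigl(1\{Y<f_{\hat\beta}(X)\}-\tau\bigr)\bigr].$$
With probability at least $1-\alpha$,
$$\Bigl|\Delta-\frac1n\sum_{i=1}^ng(X_i)\bigl(1\{Y_i<f_{\hat\beta^{(-i)}}(X_i)\}-\tau\bigr)\Bigr|\le\varepsilon_n .$$
If $g=f_\eta$ for some $\eta$ with $J(\cdot+t\eta)=J$ for all $t$, then on the same event $|\Delta|\le\varepsilon_n+|E|/n$, where $E=\{i:f_{\hat\beta}(X_i)=Y_i\}$.
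\end{theorem}

For an unpenalized linear class of dimension $p$ containing $g$, the coverage error given the training data is thus at most $p/n+\varepsilon_n$. Bounds that are uniform in $g$ have order $\sqrt{p/n}$, up to logarithms \citep{Duchi}.

\section{Conclusions}\label{sec:conc}

For a convex loss with one kink, the empirical process part of the de-sparsified estimator has two components. One behaves as if the initial estimator had been computed on independent data, up to a logarithm. The other is a sum over the observations fitted exactly, of which there are $\Op(s)$ under (A1)--(A3). Neither involves the entropy of the scores. In the linear model (Q), the quantile loss therefore needs no more sparsity than the quadratic loss.

The other difficulty identified by \citet{JvdG}, estimation of the inverse Hessian, is a separate matter. We have dealt with it for errors independent of the design. For heteroscedastic errors and for the hinge loss, Theorem \ref{thm:main} takes the accuracy of $\hat\Theta_j$ as a hypothesis.

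\begin{thebibliography}{99}\small
\bibitem[Azuma(1967)]{Azuma} Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19, 357--367.
\bibitem[Bai et al.(2021)]{Bai} Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. \emph{NeurIPS} 34.
\bibitem[Belloni and Chernozhukov(2011)]{BC} Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 82--130.
\bibitem[Belloni et al.(2015)]{BCK15} Belloni, A., Chernozhukov, V. and Kato, K. (2015). Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. \emph{Biometrika} 102, 77--94.
\bibitem[Belloni et al.(2019)]{BCK19} Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. \emph{J. Amer. Statist. Assoc.} 114, 749--758.
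\bibitem[Bradic and Kolar(2017)]{BK} Bradic, J. and Kolar, M. (2017). Uniform inference for high-dimensional quantile regression: linear functionals and regression rank scores. arXiv:1702.06209.
\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG} B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\bibitem[Cai and Guo(2017)]{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\bibitem[Campi and Garatti(2023)]{Campi} Campi, M. C. and Garatti, S. (2023). Compression, generalization and learning. \emph{J. Mach. Learn. Res.} 24.
\bibitem[Chen et al.(2022)]{CSA} Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{NeurIPS} 35.
\bibitem[Chernozhukov et al.(2018)]{DML} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
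\bibitem[Duchi(2025)]{Duchi} Duchi, J. C. (2025). A few observations on sample-conditional coverage in conformal prediction. Preprint.
\bibitem[G\"artner and Schurr(2006)]{GS} G\"artner, B. and Schurr, I. (2006). Linear programming and unique sink orientations. \emph{Proc. 17th SODA}.
\bibitem[Gibbs et al.(2025a)]{GCCa} Gibbs, I., Cherian, J. J. and Cand\`es, E. J. (2025a). Conformal prediction with conditional guarantees. \emph{J. R. Stat. Soc. B} 87.
\bibitem[Gibbs et al.(2025b)]{GCCb} Gibbs, I., Cherian, J. J. and Cand\`es, E. J. (2025b). Correcting the coverage bias of quantile regression. Preprint.
\bibitem[Giessing and Wang(2023)]{GW} Giessing, A. and Wang, J. (2023). Debiased inference on heterogeneous quantile treatment effects with regression rank scores. \emph{J. R. Stat. Soc. B} 85.
\bibitem[He and Shao(2000)]{HS} He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73, 120--135.
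\bibitem[Jankov\'a and van de Geer(2016)]{JvdG} Jankov\'a, J. and van de Geer, S. (2016). Confidence regions for high-dimensional generalized linear models under sparsity. arXiv:1610.01353.
\bibitem[Javanmard and Montanari(2014)]{JM14} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
\bibitem[Javanmard and Montanari(2018)]{JM18} Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46, 2593--2622.
\bibitem[Kiefer(1967)]{Kiefer} Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1323--1342.
\bibitem[Koenker(2005)]{Koenker} Koenker, R. (2005). \emph{Quantile Regression}. Cambridge University Press.
\bibitem[Last and Molchanov(2025)]{LM} Last, G. and Molchanov, I. (2025). Poisson hulls. \emph{Bernoulli} 31.
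\bibitem[Liang et al.(2024)]{Liang} Liang, M., Ning, Y., Smith, M. A. and Zhao, Y.-Q. (2024). Inference with non-differentiable surrogate loss in a general high-dimensional classification framework. arXiv:2405.11723.
\bibitem[Privault(2012)]{Privault} Privault, N. (2012). Invariance of Poisson measures under random transformations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 947--972.
\bibitem[Rockafellar(1970)]{Rock} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Rudelson and Zhou(2013)]{RZ} Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} 59, 3434--3447.
\bibitem[Stickney and Watson(1978)]{SW78} Stickney, A. and Watson, L. (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. \emph{Math. Oper. Res.} 3, 322--333.
\bibitem[Szab\'o and Welzl(2001)]{SW01} Szab\'o, T. and Welzl, E. (2001). Unique sink orientations of cubes. \emph{Proc. 42nd FOCS}, 547--555.
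\bibitem[van de Geer et al.(2014)]{vdG14} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
\bibitem[Welsh(1989)]{Welsh} Welsh, A. H. (1989). On M-processes and M-estimation. \emph{Ann. Statist.} 17, 337--361.
\bibitem[Yan et al.(2023)]{YWZ} Yan, Y., Wang, X. and Zhang, R. (2023). Confidence intervals and hypothesis testing for high-dimensional quantile regression: convolution smoothing and debiasing. \emph{J. Mach. Learn. Res.} 24(245), 1--49.
\bibitem[Zhang and Zhang(2014)]{ZZ} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\bibitem[Zhao et al.(2014)]{ZKL} Zhao, T., Kolar, M. and Liu, H. (2014). A general framework for robust testing and confidence regions in high-dimensional quantile regression. arXiv:1412.8724.
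\end{thebibliography}

\appendix
\section{Appendix}\label{sec:proofs}

After some preliminaries we prove the results of Section \ref{sec:gen}, and then those of Sections \ref{sec:glm} and \ref{sec:ex}. The letter $C$ denotes constants depending only on $K$.

\subsection{Preliminary material}

We use two published results. First, since $\rho(\cdot,y)$ in \eqref{loss} is 1-Lipschitz, symmetrization and contraction \citep[Theorems 14.3 and 14.4]{BvdG} give, for bounded $\mathcal D\subset\R^p$,
\begin{equation}\label{contr}
\E\sup_{\delta\in\mathcal D}|(\Pn-P)(\rho_{\beta_0+\delta}-\rho_{\beta_0})|\le4\,\E\sup_{\delta\in\mathcal D}\Bigl|\frac1n\sum_ie_iX_i^T\delta\Bigr|,
\end{equation}
where the $e_i$ are independent Rademacher variables.

Second, assume (A1), that the eigenvalues of $\E XX^T$ are at least $1/K$, and that $kL=o(n)$. By \citet{RZ}, with probability tending to one,
\begin{equation}\label{re}
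\|\mathbf X\delta\|_2^2/n\ge\|\delta\|_2^2/(2K)\quad\text{whenever }\|\delta_{S^c}\|_1\le3\|\delta_S\|_1\text{ for some }|S|\le k .
\end{equation}

\begin{lemma}\label{lem:kkt}
Assume (D1), and let $\beta_B$ be any minimizer of $M_B$. There are subgradients $w_i$ of $\rho(\cdot,y_i)$ at $f_{\beta_B}(x_i)$, $i\in B$, such that for every $D\subset B$ the point $\beta_B$ minimizes
$$M_D(\beta)+\sum_{i\in B\setminus D}w_if_\beta(x_i).$$
\end{lemma}

\begin{proof}
For $t\in\R^B$ put $\tilde J(t):=\inf\{J(\beta):f_\beta(x_i)=t_i,\ i\in B\}$. This is a proper convex function. The vector $\hat t$ of fitted values minimizes $\tilde J(t)+\sum_{i\in B}\rho(t_i,y_i)$, and $\tilde J(\hat t)=J(\beta_B)$. The losses are finite everywhere, so subdifferentials add \citep[Theorem 23.8]{Rock}. Hence there are subgradients $w_i$ with $-w\in\partial\tilde J(\hat t)$. This is the claim for $D=\emptyset$. For general $D$, add the functions $\rho(f_\beta(x_i),y_i)-w_if_\beta(x_i)$, $i\in D$, each of which is minimal at $\beta_B$.
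\end{proof}

\begin{lemma}\label{lem:design}
\begin{itemize}
\item[(a)] Assume (A1) and $L=o(n)$. With probability tending to one, $\max_k\|\mathbf X_k\|_2^2/n\le K^2$, and every submatrix of $\mathbf X$ with $k$ columns and at most $k$ rows has operator norm at most $4K\sqrt{kL}$, for all $k$.
\item[(b)] For i.i.d.\ data satisfying (A3), almost surely $|\{i:X_i^T\beta=\kappa(Y_i)\}|\le\|\beta\|_0$ for all $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a unit vector $v$ and a set $I$ of rows, Markov's inequality gives
$$\mathbb P\Bigl(\sum_{i\in I}(v^TX_i)^2>K^2t\Bigr)\le2^{|I|}e^{-t}.$$
Taking $t=n$, the first claim fails with probability at most $p(2/e)^n\to0$. For the second, take $t=3kL$. There are at most $p^k$ column sets and $(2n)^k$ row sets, and the sphere in $\R^k$ has a $1/2$-net of size at most $5^k$. The operator norm is at most twice the maximum over the net. The failure probability is at most $\sum_{k\ge1}(20np)^ke^{-3kL}\le\sum_{k\ge1}(20/n)^k\to0$.

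(b) Suppose that $\beta$ has support $T$ and fits a set $I$ of $|T|+1$ observations exactly. For some $i\in I$, the vector $X_{i,T}$ lies in the span of $X_{l,T}$, $l\in I\setminus\{i\}$. Let $\beta'$ be the least-norm least squares solution, supported on $T$, of the equations $X_l^T\beta'=\kappa(Y_l)$, $l\in I\setminus\{i\}$. It solves them exactly, so $X_i^T\beta'=X_i^T\beta=\kappa(Y_i)$. For fixed $(T,I,i)$, the vector $\beta'$ is independent of $Z_i$, so this event is null by (A3). There are finitely many such triples.
\end{proof}

\subsection{Proofs for Section \ref{sec:gen} (General convex problems)}

\begin{proof}[Proof of Lemma \ref{lem:uso}]
Write $\kappa_i:=\kappa(y_i)$ and $t_i(B):=f_{\beta_B}(x_i)$. Suppose first that all minimizers are unique.

(a) Let $D:=B\setminus\{i\}$. By Lemma \ref{lem:kkt} and the optimality of $\beta_D$,
$$M_D(\beta_B)+w_it_i(B)\le M_D(\beta_D)+w_it_i(D)\le M_D(\beta_B)+w_it_i(D).$$
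If $w_i>0$, this gives $t_i(D)\ge t_i(B)$. Also $t_i(B)\ge\kappa_i$, because a convex function has no positive subgradient to the left of a minimizer. As there are no ties, $\zeta_i(B)=1$, and both claims follow. The case $w_i<0$ is symmetric. These two cases do not use uniqueness. If $w_i=0$, then $\beta_B$ minimizes $M_D$. Hence $\beta_B=\beta_D$, and the claims hold again.

(b) Suppose that $\zeta_i(B')=-\zeta_i(B)$ for all $i\in B\triangle B'$. Let $i\in B\setminus B'$. Then $\zeta_i(B')$ is the sign of $t_i(B')-\kappa_i$, so by (a),
$$\zeta_i(B)\,(t_i(B')-\kappa_i)<0\le\zeta_i(B)\,(t_i(B)-\kappa_i).$$
Thus $t_i(B')-t_i(B)$ is non-zero, with sign $-\zeta_i(B)$. By (a) again,
$$w_i\,(t_i(B')-t_i(B))\le0,\quad\text{with equality only if }w_i=0 .$$
The same holds for $i\in B'\setminus B$, with the roles exchanged and with the dual variables $w_i'$ of $\beta_{B'}$. Lemma \ref{lem:kkt} with $D:=B\cap B'$ gives
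\begin{align*}
M_D(\beta_B)-M_D(\beta_{B'})&\le\sum_{i\in B\setminus B'}w_i\,(t_i(B')-t_i(B))\le0,\\
M_D(\beta_{B'})-M_D(\beta_B)&\le\sum_{i\in B'\setminus B}w_i'\,(t_i(B)-t_i(B'))\le0 .
\end{align*}
The left-hand sides add to zero, so every $w_i$ and $w_i'$ in these sums vanishes. By Lemma \ref{lem:kkt}, both $\beta_B$ and $\beta_{B'}$ then minimize $M_D$, so they are equal. This contradicts $t_i(B')\ne t_i(B)$ on the non-empty set $B\triangle B'$.

Now consider the least-norm case of (D2). Adding $\varepsilon\|\beta\|^2$ to $J$ gives unique minimizers $\beta_B^\varepsilon$. They satisfy
$$\|\beta^\varepsilon_B\|\le\|\beta_B\|,\qquad M_B(\beta_B^\varepsilon)\le M_B(\beta_B)+\varepsilon\|\beta_B\|^2.$$
By weak lower semicontinuity, each weak limit point as $\varepsilon\downarrow0$ is a minimizer of least norm, and hence equals $\beta_B$. So all fitted values converge. There are finitely many pairs $(i,B)$ and no ties. For small $\varepsilon$, the perturbed problem therefore has no ties and the same signs $\zeta_i(B)$. This gives (b), and the first claim of (a) follows in the limit. The second claim of (a) did not use uniqueness.
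\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Fix $T$ and consider the map
$$B\mapsto\bigl((\xi_i(B)\zeta_i(B))_{i\in T},\ (\xi_i(B))_{i\notin T}\bigr)\in\{-1,1\}^N .$$
Let $B\ne B'$, and take the index $i$ given by Lemma \ref{lem:uso}(b). Then $\xi_i$ differs between $B$ and $B'$, while $\zeta_i$ does not. So the images differ in coordinate $i$, whether or not $i\in T$. The map is an injection between two sets of size $2^N$, and hence a bijection. This proves the first claim.

For $\xi\in\{-1,1\}$ we have $e^{\xi u}/\cosh u=1+\xi\tanh u$. Every function on $\{-1,1\}$ is affine, so $\tanh u_i(\zeta)=c_i+d_i\zeta$ for some numbers $c_i,d_i$. The product in \eqref{identity} is thus
$$\prod_{i=1}^N(1+c_i\xi_i+d_i\xi_i\zeta_i).$$
Apart from the term $1$, each term of its expansion is a multiple of $\prod_{i\in S}\xi_i\prod_{i\in T}\xi_i\zeta_i$, where $S$ and $T$ are disjoint and not both empty. By the first claim, applied with this $T$, such a term has mean zero.
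\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Replacing $u$ by $tu$, we may take $t=1$. Extend the sample to $N=2n$ i.i.d.\ observations. Since $\beta_{B\setminus\{i\}}$ is independent of $Z_i$, condition (D3) shows that almost surely there are no ties. Put
$$\Lambda(B):=\sum_{i=1}^{2n}\Bigl\{\xi_i(B)\,u(Z_i,\zeta_i(B))-\tfrac12u^2(Z_i,\zeta_i(B))\Bigr\}.$$
By \eqref{identity} and $\cosh x\le e^{x^2/2}$, we have $\sum_Be^{\Lambda(B)}\le4^n$ almost surely. Keep only the sets of size $n$. By exchangeability these terms have the same expectation, so
$$\E\,e^{\Lambda(\{1,\dots,n\})}\le4^n\Big/\binom{2n}n\le2\sqrt n .$$
For $B=\{1,\dots,n\}$ and $i>n$, we have $\zeta_i(B)=\zeta(\hat\beta,Z_i)$. Therefore
$$\E[\Lambda(\{1,\dots,n\})\mid Z_1,\dots,Z_n]=nU-nW^2/2 ,$$
and Jensen's inequality gives \eqref{mgf}. Markov's inequality with $t=\pm\sqrt{2\ell/n}/\sigma$ gives \eqref{tail}.

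For the Poisson version mentioned in Section \ref{sec:gen}, let $N$ be Poisson with mean $2n$ and let $B$ be uniform. The points inside and outside $B$ form two independent Poisson samples of mean size $n$. The Jensen step then applies with no restriction on $|B|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equi}]
Let $\chi(z,\zeta):=1\{\zeta\ne\zeta_0(z)\}$. Apply \eqref{mgf} to $\chi=\chi^2$ with $t=1$. With probability at least $1-2/\sqrt n$,
$$\Pn^{\loo}\chi\le3\hat P\chi+2(\log n)/n .$$
So $\Pn^{\loo}\chi$ and $\hat P\chi$ are both $\Op(\pi_n)$.

Put $u_k(z,\zeta):=\varphi_k(z,\zeta)-\varphi_k(z,\zeta_0(z))$. The quantity to be bounded is $\max_k|(\Pn^{\loo}-\hat P)u_k|$. Since $|u_k|\le2\Phi\chi$, H\"older's inequality gives
$$\max_k\,(\Pn^{\loo}+\hat P)u_k^2\le4(\Pn\Phi^q)^{2/q}(\Pn^{\loo}\chi)^{1-2/q}+4(P\Phi^q)^{2/q}(\hat P\chi)^{1-2/q}.$$
By Markov's inequality, $(\Pn\Phi^q)^{1/q}=\Op(\|\Phi\|_{L_q(P)})$ uniformly in $q$. Put $\sigma:=M\|\Phi\|_{L_q(P)}\pi_n^{1/2-1/q}$. For large $M$ and $n$, the right-hand side is at most $\sigma^2$ with probability as close to one as we wish. Now apply \eqref{tail} to each $u_k$, with $\ell=\log(mn)$. The union bound costs $4/\sqrt n$.
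\end{proof}

\subsection{Proofs for Section \ref{sec:glm} (Generalized linear models)}

Problem \eqref{lasso} satisfies (D1)--(D3) with $\mathcal B=\R^p$ and $J=n\lambda\|\cdot\|_1$. This includes $\lambda=0$, since a non-negative polyhedral function attains its minimum. Write $\hat\delta:=\hat\beta-\beta_0$.

Let $w_i$ be the dual variables of $\hat\beta$, and put $\Psi^*:=n^{-1}\sum_iw_iX_i$. Lemma \ref{lem:kkt} with $D=\emptyset$ gives
\begin{equation}\label{kkt}
\|\Psi^*\|_\infty\le\lambda,\qquad|\Psi^*_k|=\lambda\quad\text{if }\hat\beta_k\ne0 .
\end{equation}
By Lemma \ref{lem:uso}(a), the difference between any two of $\Psi^*$, $\Psi^{\loo}$ and $\Pn\psi_{\hat\beta}$ has the form
\begin{equation}\label{kink}
\frac1n\sum_{i\in E}\theta_iX_i,\qquad|\theta_i|\le1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
\emph{Rates.} The entries of $\psi_{\beta_0}$ are centred and sub-Gaussian. For $A$ large, $\|\Pn\psi_{\beta_0}\|_\infty\le\lambda/2$ with probability tending to one, and we work on this event. Let $S$ be the support of $\beta_0$. Let $\delta$ be such that the objective at $\beta_0+\delta$ is at most that at $\beta_0$. By convexity,
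$$-\tfrac\lambda2\|\delta\|_1\le\Pn(\rho_{\beta_0+\delta}-\rho_{\beta_0})\le\lambda(\|\delta_S\|_1-\|\delta_{S^c}\|_1).$$
Hence $\|\delta\|_1\le4\sqrt s\|\delta\|_2$, and the middle term is at most $Ar\|\delta\|_2$. By (A2), for $\|\delta\|_2$ below a constant,
$$P(\rho_{\beta_0+\delta}-\rho_{\beta_0})=\int_0^1\delta^TP\psi_{\beta_0+x\delta}\,dx\ge\|\delta\|_2^2/(4K).$$
Fix $M$ and let $t:=Mr\to0$. If $\|\hat\delta\|_2>t$, then $\delta=t\hat\delta/\|\hat\delta\|_2$ has the above property, by convexity. It follows that $t^2/(4K)\le Art+G$, where $G$ is the supremum on the left of \eqref{contr} over $\|\delta\|_1\le4\sqrt s\,t$. By \eqref{contr} and the sub-Gaussian maximal inequality, $\E G\le Crt$. So for large $M$,
$$\mathbb P(\|\hat\delta\|_2>Mr)\le\frac{C}{M/(4K)-A}+o(1).$$
This proves both rates. By (A2), also $\|P\psi_{\hat\beta}\|_2=\Op(r)$.

\emph{Sparsity.} Apply \eqref{tail} to $u(z,\zeta)=w(y,\zeta)x_k$ for each $k$, with $\sigma^2=2K^2$ and $\ell=2L$. By Lemma \ref{lem:design}(a) and a union bound, with probability tending to one,
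\begin{equation}\label{sup}
\|\Psi^{\loo}-P\psi_{\hat\beta}\|_\infty\le3K\sqrt{L/n}.
\end{equation}
Let $\hat S$ be the support of $\hat\beta$ and $\hat s:=|\hat S|$. Lemma \ref{lem:design}(b) gives $|E|\le\hat s$. By \eqref{kink}, Lemma \ref{lem:design}(a) and $|E|\le n$,
$$\|(\Psi^*-\Psi^{\loo})_{\hat S}\|_2\le4K\sqrt{\hat sL}\,\sqrt{|E|}/n\le4K\sqrt{\hat sL/n}.$$
Together with \eqref{kkt} and \eqref{sup}, this gives
$$A\sqrt{\hat sL/n}=\|\Psi^*_{\hat S}\|_2\le7K\sqrt{\hat sL/n}+\|P\psi_{\hat\beta}\|_2 .$$
For $A\ge8K$ we obtain $\hat s=\Op(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ep}]
Let $\zeta_0:=\zeta(\beta_0,\cdot)$, set to $1$ on the null set where it vanishes. If $\zeta(\beta_0+\delta,z)\ne\zeta_0(z)$, then $|x^T\beta_0-\kappa(y)|\le|x^T\delta|$. By (A1) and (A3), for every $t>0$ this has probability at most
$$Kt+2\exp\{-t^2/(K\|\delta\|_2)^2\}.$$
Take $t=K\|\delta\|_2\sqrt{\log n}$. By Lemma \ref{lem:rates}, Theorem \ref{thm:equi} applies with $\pi_n=r\sqrt{\log n}$. Use it with $\varphi(z,\zeta)=w(y,\zeta)v^Tx$, $\Phi=|v^Tx|$ and $q=\log n$. Then $\|\Phi\|_{L_q(P)}=\mathcal O(\sqrt{\log n})$ and $\pi_n^{-1/q}\le e$, which gives \eqref{ep1}.

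The bound \eqref{ep2} follows from \eqref{kink}, $|E|=\Op(s)$ and $\max_i|v^TX_i|=\Op(\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use \eqref{deco} and $\|\Theta_j\|_2\le K$. The first term is asymptotically normal by Lyapunov's theorem, (A1) and $\sigma_j^2\ge1/K$. By (A2) and Lemma \ref{lem:rates}, the smoothness part is $\Op(r^{1+\nu})$, which is $o_P(n^{-1/2})$ in both cases. The bound \eqref{ep1} is $o_P(n^{-1/2})$ in both cases, and so is \eqref{ep2} in case (i). It remains to replace $\Theta_j$ by $\hat\Theta_j$.

In case (i), \eqref{kkt} and \eqref{kink} give
$$\|\Pn\psi_{\hat\beta}\|_\infty\le\lambda+\frac{|E|}n\max_i\|X_i\|_\infty=\lambda+\Op(s\sqrt L/n)=\Op(\lambda).$$
The replacement thus costs $\Op(\lambda)\|\hat\Theta_j-\Theta_j\|_1$. In case (ii), \eqref{sup} and $\|P\psi_{\hat\beta}\|_2=\Op(r)$ give
$$|(\hat\Theta_j-\Theta_j)^T\Psi^{\loo}|\le\Op(\lambda)\|\hat\Theta_j-\Theta_j\|_1+\Op(r)\|\hat\Theta_j-\Theta_j\|_2 .$$
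Both are $o_P(n^{-1/2})$ by assumption.
\end{proof}

\subsection{Proofs for Section \ref{sec:ex} (Examples)}

\begin{proof}[Proof of Lemma \ref{lem:verify}]
A $K$-Lipschitz density on $\R$ is bounded by $\sqrt K$. This gives (A3) and the upper bound on the eigenvalues. Let $F(\cdot|X)$ be the conditional distribution function. Then
$$P\psi_{\beta_0+\delta}-\Sigma\delta=\E X\{F(X^T\delta|X)-F(0|X)-f(0|X)X^T\delta\}.$$
The expression in braces is at most $K|X^T\delta|^{1+\nu}$ in absolute value, with $\nu=1$ or $\nu=2$ respectively. For a unit vector $v$, H\"older's inequality and (A1) give $\E|v^TX||X^T\delta|^{1+\nu}\le C\|\delta\|_2^{1+\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qr}]
\emph{Nodewise regression.} We recall the standard argument. Put $\gamma:=-\Omega_{-j,j}/\Omega_{jj}$, so that $\|\gamma\|_2\le C$. The residual $\Omega_j^TX/\Omega_{jj}$ is sub-Gaussian, has second moment $1/\Omega_{jj}$, and is orthogonal in $L_2(P)$ to the other covariates. By Bernstein's inequality, its empirical inner products with them are at most $\lambda/2$ with probability tending to one, if $A$ is large. The basic inequality for the Lasso and \eqref{re} then give
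$$\|\hat\gamma-\gamma\|_2+\|\mathbf X_{-j}(\hat\gamma-\gamma)\|_2/\sqrt n=\Op(\sqrt{s_j}\lambda),\qquad\|\hat\gamma-\gamma\|_1=\Op(s_j\lambda).$$
Since $\|\gamma\|_1\le C\sqrt{s_j}$, we get $\hat t^2=1/\Omega_{jj}+\Op(\sqrt{s_j}\lambda)$. Hence
$$\|\hat\Omega_j-\Omega_j\|_1=\Op(s_j\lambda),\qquad\|\hat\Omega_j-\Omega_j\|_2=\Op(\sqrt{s_j}\lambda).$$
We have $\sigma_j^2=\tau(1-\tau)\Omega_{jj}/f(0)^2$. Lemma \ref{lem:verify} and Theorem \ref{thm:main} now give (ii), and also (i) with $1/f(0)$ in place of $\hat\varsigma$. The intercept has not been used.

\emph{The density.} Let $sL=o(\sqrt n)$, so that $r$, $\lambda$ and $s/n$ are all $o(h)$. Let $q_\pm=\mathcal O(h)$ be the $(\tau\pm h)$-quantiles of $\epsilon$. At these levels the true parameter $\beta_0^\pm$ is $\beta_0$ with $q_\pm$ added to the intercept, and the Hessian is $f(q_\pm)\E XX^T$. For large $n$, conditions (A1)--(A3) hold there with sparsity $s+1$.

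Put $\hat\delta^\pm:=\hat\beta^\pm-\beta_0^\pm$ and $\mu:=\E X$, and let $F_n$ be the empirical distribution function of the errors. Apply Theorem \ref{thm:ep} and (A2) at the two levels to the first coordinate of the score, with $w(y,0)=-a_-$. This gives
$$\hat F_\pm=F_n(q_\pm)+f(q_\pm)\,\mu^T\hat\delta^\pm+o_P(n^{-1/2}).$$
Replacing $f(q_\pm)$ by $f(0)$ costs $\Op(hr)$. Replacing $\mu$ by $\Pn X$ costs at most a constant times $\|\Pn X-\mu\|_\infty\|\hat\delta^\pm\|_1=\Op(r^2)$. Also,
$$F_n(q_+)-F_n(q_-)=f(0)(q_+-q_-)+\mathcal O(h^2)+\Op(\sqrt{h/n}).$$
Since $h^2=n^{-1/2}$, we obtain
$$\hat F_+-\hat F_-=f(0)\,(\Pn X)^T(\hat\beta^+-\hat\beta^-)+\Op(n^{-1/2}).$$
On the other hand, the first coordinate of \eqref{kkt} and \eqref{kink} gives $\hat F_\pm=\tau\pm h+\Op(\lambda+s/n)$. Thus $\hat F_+-\hat F_-=2h(1+o_P(1))$, and
$$\hat\varsigma=1/f(0)+\Op(n^{-1/4}).$$

Let $\tilde b_j$ be the estimator that uses $1/f(0)$. We already know that $\tilde b_j-\beta_j^0=\Op(n^{-1/2})$, so $\tilde b_j-\hat\beta_j=\Op(r)$. Therefore
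$$\hat b_j-\tilde b_j=(\hat\varsigma f(0)-1)(\tilde b_j-\hat\beta_j)=\Op(n^{-1/4}r)=o_P(n^{-1/2}).$$
Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
In this proof, $r:=\sqrt{p/n}$.

(i) For the Euclidean ball of radius $t$, the right-hand side of \eqref{contr} is at most $Crt$. The argument for the rates in Lemma \ref{lem:rates}, without the penalty term, gives $\|\hat\delta\|_2=\Op(r)$. The proof of \eqref{ep1} used only this rate, so \eqref{ep1} holds with the new $r$. Moreover, $\Psi^*=0$ by \eqref{kkt}, and $|E|\le p$ by Lemma \ref{lem:design}(b). With $R:=\Psi^{\loo}-P\psi_{\hat\beta}-\Pn\psi_{\beta_0}$, equation \eqref{kink} gives
\begin{equation}\label{low}
0=\Pn\psi_{\beta_0}+P\psi_{\hat\beta}+R+\frac1n\sum_{i\in E}\theta_iX_i,\qquad|\theta_i|\le1 .
\end{equation}
Multiply by $v^T$, and use \eqref{ep1} and $v^TP\psi_{\hat\beta}=c^T\hat\delta+\Op(p/n)$. This proves the expansion. The limit follows from Lyapunov's theorem and $\max_i|v^TX_i|=\Op(\sqrt{\log n})$.

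(ii) Here $\Sigma=f(0)I$. For the intercept, $v^TX=1/f(0)$ is constant, so (i) gives sufficiency.

For necessity, pass to a subsequence along which $p\ge c_1\sqrt n$ for some $c_1>0$. Apply Theorem \ref{thm:equi} to all $p$ coordinates of the score, with $\Phi=\|x\|_\infty$ and $q=\log n$. Since $\|\Phi\|_{L_q(P)}=\mathcal O(\sqrt{\log n})$ and $p\le n^a$, we get $\|R\|_\infty=o_P(n^{-1/2})$. Hence $\|R\|_2=o_P(r)$. By Lemma \ref{lem:design}(a), the last term of \eqref{low} has norm $\Op(p\sqrt{\log n}/n)=o_P(r)$. So \eqref{low} and (A2) give
$$\|f(0)\hat\delta+\Pn\psi_{\beta_0}\|_2=o_P(r).$$
Given the errors, the last $p-1$ coordinates of $\Pn\psi_{\beta_0}$ are independent centred normal variables with common variance $(\tau(1-\tau)+o_P(1))/n$. As $p\to\infty$, it follows that
$$\|\hat\delta\|_2^2=(1+o_P(1))\,\frac{\tau(1-\tau)}{f(0)^2}\,\frac pn .$$
By Taylor expansion, the first coordinate of $P\psi_{\hat\beta}$ is $f(0)\hat\delta_1+f'(0)\|\hat\delta\|_2^2/2+\Op(r^3)$. The first coordinate of the last term in \eqref{low} is at most $p/n$ in absolute value. Put
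$$c_2:=\frac{\tau(1-\tau)f'(0)}{2f(0)^2}-1>0 .$$
The first coordinate of \eqref{low} yields
$$\sqrt n\,f(0)\hat\delta_1\le-\sqrt n\,(\Pn\psi_{\beta_0})_1-(c_2+o_P(1))\,p/\sqrt n+o_P(1).$$
The first term on the right converges to $\mathcal N(0,\tau(1-\tau))$, and $c_2p/\sqrt n\ge c_1c_2$. Thus $\limsup\mathbb P(\hat\delta_1>0)<1/2$ along the subsequence, which excludes the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Apply \eqref{tail} to $u(z,\zeta)=g(x)(1\{\zeta=1\}-\tau)$, with $\sigma^2=2$ and $\ell=\log(4\sqrt n/\alpha)$. This gives the first claim. If $J$ is invariant in the direction $\eta$, then Lemma \ref{lem:kkt} with $D=\emptyset$ gives $\sum_iw_ig(X_i)=0$. By Lemma \ref{lem:uso}(a), the weight $1\{Y_i<f_{\hat\beta^{(-i)}}(X_i)\}-\tau$ equals $w_i$ outside $E$. On $E$ the two differ by at most one. Hence $|\Pn^{\loo}u|\le|E|/n$, and the second claim follows.
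\end{proof}

\end{document}
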